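# Collapse and Generalize: Gaussian-Prior PAC-Bayesian Certificates Force Very Deep Binary Networks to Compress

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sign-activated networks of constant width $N$ and arbitrary depth under the standard Gaussian prior, with no restriction on the form of the posterior. We obtain two results, stated here for fixed accuracy and large $N$.

(i) Compression is necessary. Take any data distribution and any posterior with Kullback-Leibler divergence at most $K$, where $N\le K\le \exp(N^{1/5})$. In all but $(K\ln K/N)^{O(1)}\sqrt{N/r}$ layers, the network owes its whole advantage over chance to inputs whose representation lies within Hamming distance $2(r-1)$ of $O(K)$ codewords. The number of codewords is optimal. For $K$ of order $N\ln N$, so is the number of exceptional layers, up to logarithmic factors.

(ii) Compression makes depth free. For diffuse inputs labelled by a teacher of fixed depth and margin, a nontrivial PAC-Bayesian certificate takes $\Theta(N)$ examples, uniformly over all depths beyond order $\ln N$.

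For such teachers, the exact Bayesian posterior given $N\ln^2N\le n\le N^{O(1)}$ examples therefore generalizes however deep the network is, and its deep representations collapse on unseen data.

## 1 Introduction

Letarte et al. (2019) obtained nonvacuous PAC-Bayesian bounds for *binary activated multilayer* (BAM) networks by aggregating them under Gaussian posteriors. Biggs and Guedj (2021) and Fortier-Dubois et al. (2021) developed this approach. In these works, each layer adds a term to the divergence. It remains to understand what the Gaussian prior can certify in a very deep network when every posterior is allowed, and what a certified network must look like inside.

There is reason to expect that nothing can be certified. Random sign layers are chaotic: they decorrelate nearby inputs (Poole et al., 2016; Blumenfeld et al., 2019; Das et al., 2020), and wide deep random networks resemble random Boolean functions (Mozeika et al., 2020). A network of finite width has one escape, since two inputs that receive the same binary representation are never separated again. We prove that this escape is affordable and that it is the only one.

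Our main result, Theorem 11, holds for every data distribution. Suppose that a posterior has small loss and divergence at most $K=N\,\mathrm{polylog}\,N$. Then, in most of the $L$ layers, most of the data distribution falls into $O(K)$ clusters of Hamming radius $(N/L^2)\,\mathrm{polylog}\,N$. After $\sqrt N\,\mathrm{polylog}\,N$ layers, the clusters are single points. We also show that forming such clusters costs $\Theta(N)$ on diffuse margin tasks, whereas the Gaussian posteriors $\mathcal N(\theta,I)$ must pay $\Omega(NL/\ln N)$.

This gives a converse to the *information bottleneck* account of generalization. Shwartz-Ziv and Tishby (2017) argued that networks generalize by compressing their input. Shwartz-Ziv et al. (2018) proposed the effective number of representations as a measure of complexity. Later theory gives conditions under which compression is sufficient (Kawaguchi et al., 2023), and experiments relate it to clustering (Goldfeld et al., 2019). For general architectures it is not necessary (Saxe et al., 2018; Jacobsen et al., 2018). In our setting it is, and the number of representations is a lower bound on the divergence, up to a constant.

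Our result also differs from *neural collapse* (Papyan et al., 2020; Jacot et al., 2025). That literature obtains one cluster per class on the training set, for particular objectives or algorithms. We obtain more clusters, but on the whole distribution and for every posterior.

Among studies of the prior mass of accurate networks, the closest is Buzaglo et al. (2024). Their bound, for quantized priors, grows with the total number of neurons. Vaintrob and Hänni (2026) compare widths under mean-field scaling. Rubin et al. (2025) bound sample complexity through large deviations of the prior, as we do, and estimate these deviations heuristically for deep networks. Papagiannouli et al. (2026) prove large deviation principles at speed $N$. We need to control many more than $N$ inputs at once, at probabilities far below $e^{-N}$. Their representations are then linearly dependent, and the posterior can afford to take over entire layers.

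**Organisation of the paper.** Section 2 sets up notation and tools. Section 3 treats divergences of the order of the width. Section 4 extends the argument to many more points, and Section 5 derives the main theorem. Section 6 gives matching examples, and Section 7 lists open questions. Appendix A contains the remaining proofs.

## 2 Framework and notation

Let $\mathcal D$ be a distribution on $(\mathbb R^d\setminus\{0\})\times\{-1,1\}$. A BAM network with $L$ layers and width $N$ computes
$$h_1(x)=\operatorname{sgn}(W_1x),\qquad h_t(x)=\operatorname{sgn}(W_th_{t-1}(x)),\qquad f_\theta(x)=\operatorname{sgn}(W_Lh_{L-1}(x)).$$
Here $\theta=(W_1,\dots,W_L)$, the matrix $W_L$ has one row, and the other matrices have $N$ rows.

Under the prior $P$, all weights are independent $\mathcal N(0,1)$. Almost surely, every layer after the first is an odd map on $\{-1,1\}^N$. We call elements of $\{-1,1\}^N$ *codes* and compare them by their Hamming distance up to sign,
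$$\Delta(s,s')=\tfrac12\big(N-|s\cdot s'|\big).$$
The *Gram matrix* of codes $s_1,\dots,s_k$ is $\Gamma=(s_i\cdot s_j/N)_{ij}$.

The letters $c,C$ denote positive absolute constants that may change from line to line, and $N$ always exceeds a large absolute constant. The symbol $Z$ denotes a standard Gaussian vector, and $\|\cdot\|$ is the Euclidean or operator norm.

### 2.1 Facts from the PAC-Bayesian theory

For a posterior $Q$, let $F_Q=\mathbb E_{\theta\sim Q}f_\theta$. Its linear loss is $\mathcal L_{\mathcal D}(F_Q)=\frac12\mathbb E_{\mathcal D}[1-yF_Q(x)]$, with empirical version $\widehat{\mathcal L}_S(F_Q)$.

**Theorem 1** (Seeger, 2002; Maurer, 2004). *Let $n\ge8$. With probability at least $1-\delta$ over $S\sim\mathcal D^n$, every $Q$ satisfies*
$$\mathcal L_{\mathcal D}(F_Q)\le \mathrm{Bnd}_S(Q):=\sup\Big\{p:\ \mathrm{kl}\big(\widehat{\mathcal L}_S(F_Q)\,\|\,p\big)\le \tfrac1n\big[\mathrm{KL}(Q\|P)+\ln\tfrac{2\sqrt n}{\delta}\big]\Big\}.$$

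Here kl is the divergence between Bernoulli laws. Since $\mathrm{kl}(\cdot\,\|\,\frac12)\le\ln2$, a certificate $\mathrm{Bnd}_S(Q)<\frac12$ implies $\mathrm{KL}(Q\|P)\le n$.

By data processing, every event $E$ satisfies
$$Q(E)\le\frac{\mathrm{KL}(Q\|P)+\ln2}{\ln(1/P(E))}.\tag{1}$$

### 2.2 Building blocks: three classical inequalities

**Brascamp-Lieb inequality** (in the form of Chen et al., 2015, Theorem 1). Let $v_1,\dots,v_m$ be unit vectors and $\Gamma=(v_i\cdot v_j)_{ij}$. Let $W$ be a standard Gaussian matrix with any number of rows. If $\Gamma\preceq\operatorname{diag}(p_i)$, or equivalently $\sum_iv_iv_i^\top/p_i\preceq I$, then for measurable $F_i\ge0$,
$$\mathbb E\prod_iF_i(Wv_i)\le\prod_i\big(\mathbb EF_i(Z)^{p_i}\big)^{1/p_i}.\tag{2}$$
If $\Gamma\succeq\operatorname{diag}(p_i)$ with $p_i>0$, the reverse inequality holds.

**Hypercontractivity** (Nelson, 1973). For a bounded function $v$ and $q>0$, set $\Lambda_q(v)=\frac1q\ln\mathbb Ee^{qv(Z)}$. For $0<\rho<1$, set $O_\rho v(z)=\mathbb Ev(\rho z+\sqrt{1-\rho^2}Z)$. Then
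$$\Lambda_{q/\rho^2}(O_\rho v)\le\Lambda_q(v).\tag{3}$$
This follows from Nelson's inequality $\|O_\rho F\|_{1+(p-1)/\rho^2}\le\|F\|_p$ by taking $F=1+qv/p$ and $p\to\infty$.

For a function $u$ on codes, write $\Lambda_q(u)=\Lambda_q(u\circ\operatorname{sgn})$. This amounts to averaging over a uniform code. If $u$ is odd and $|u|\le1$, then
$$0\le\Lambda_q(u)\le q/2,\qquad \|u\|_\infty\le\Lambda_q(u)+N/q.\tag{4}$$

**Covariance estimation** (Vershynin, 2018, proof of Theorem 4.6.1). Let $\zeta_1,\dots,\zeta_N\in\mathbb R^k$ be i.i.d., with $\mathbb Ee^{v\cdot\zeta_1}\le e^{p\|v\|^2/2}$ for all $v$. For $0<z\le1$,
$$\Pr\Big(\big\|\tfrac1N\textstyle\sum_j\zeta_j\zeta_j^\top-\mathbb E\zeta_1\zeta_1^\top\big\|>zp\Big)\le2\cdot9^ke^{-cz^2N}.\tag{5}$$

## 3 The simple case of a divergence of the order of the width

### 3.1 Random layers spread points apart

We first quantify the chaos of sign layers, with exponentially small failure probabilities.

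**Lemma 2.** *Let two vectors span lines at angle $\vartheta\in(0,\pi/2]$. After one prior layer, their codes are at distance at least $0.9N\vartheta/\pi$, except with probability $2e^{-N\vartheta/1000}$. In particular, codes at distance $\Delta\ge1$ are sent to codes at distance at least $1.2\min(\Delta,N/4)$, except with probability $2e^{-\sqrt{\Delta N}/500}$.*

*Proof.* After negating one vector if necessary, the Hamming distance of the images is $\mathrm{Bin}(N,\vartheta/\pi)$. By Chernoff's bound, it is within $10\%$ of its mean except with probability $2e^{-N\vartheta/(300\pi)}$. The mean is at most $N/2$, so the first claim follows.

For codes, $\vartheta=2\arcsin\sqrt{\Delta/N}$. This is at least $2\sqrt{\Delta/N}$. It is increasing and concave in $\Delta\in[0,N/2]$, and equals $\pi/3$ at $\Delta=N/4$. Hence $N\vartheta/\pi\ge\frac43\min(\Delta,N/4)$. ∎

**Lemma 3.** *There is an absolute $c_1\in(0,1)$ such that the following holds. Take $k\le c_1N$ codes at pairwise distance at least $N/4$, with Gram matrix $\Gamma$. Their Gram matrix $\Gamma'$ after one prior layer satisfies*
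$$\|\Gamma'-I\|\le0.9\,\|\Gamma-I\|+0.04,$$
*except with probability $e^{-c_1N}$.*

*Proof.* We have $\Gamma'=\frac1N\sum_j\zeta_j\zeta_j^\top$, where $\zeta_j\in\{-1,1\}^k$ lists the outputs of neuron $j$. By the arcsine law,
$$\mathbb E\Gamma'=\sum_{q\text{ odd}}b_q\Gamma^{\circ q},\qquad b_q\ge0,\quad b_1=\tfrac2\pi,\quad \sum_qb_q=1,$$
where $\circ q$ denotes the entrywise power. Off-diagonal entries of $\Gamma$ are at most $\frac12$ in absolute value. For $q\ge3$, bounding the norm by row sums and using $\Gamma^2\preceq\|\Gamma\|\Gamma$ gives
$$\|\Gamma^{\circ q}-I\|\le\tfrac12\max_i\big((\Gamma^2)_{ii}-1\big)\le\tfrac12(\|\Gamma\|-1)\le\tfrac12\|\Gamma-I\|.$$
Thus $\|\mathbb E\Gamma'-I\|\le0.82\|\Gamma-I\|$.

Inequality (2) with $p_i=\|\Gamma\|$ gives $\mathbb Ee^{v\cdot\zeta_1}\le e^{\|\Gamma\|\|v\|^2/2}$. By (5), for small enough $c_1$, we have $\|\Gamma'-\mathbb E\Gamma'\|\le0.04\|\Gamma\|$ with the stated probability. Finally, $\|\Gamma\|\le1+\|\Gamma-I\|$. ∎

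Call a family of codes *$k$-regular* if every subfamily of at most $k$ codes has $\|\Gamma-I\|\le\frac12$. This is the restricted isometry property of Candès and Tao (2005). Set $T_0=\lceil20\ln N\rceil$.

**Lemma 4.** *Let $1\le r\le N/4$ and $k\le\min(m,c_1N)$. Pass at most $m$ codes, at pairwise distance at least $r$, through $T\ge T_0$ prior layers. They are $k$-regular after each of the layers $T_0,\dots,T$, except with probability*
$$T\Big(m^2e^{-\sqrt{rN}/500}+\tbinom mke^{-c_1N}\Big).$$

*Proof.* Apply Lemma 2 to every pair at every layer. Unless one application fails, all distances are at least $N/4$ from layer $\lceil6\ln N\rceil$ on. From there, apply Lemma 3 at every layer to each subfamily of size $k$, or to the whole family if it is smaller. After $j$ such layers, $\|\Gamma-I\|\le0.9^jN+0.4$. This is at most $\frac12$ for $j\ge10\ln(10N)$. A union bound concludes. ∎

### 3.2 The sample size needed for a certificate

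Call $\mathcal D$ *$\varphi$-diffuse* if two independent inputs span lines at angle less than $\varphi$ with probability at most $N^{-3}$.

**Theorem 5.** *For $\varphi,\varepsilon\in(0,1)$ there is $c_*>0$ such that the following holds for large $N$. If $\mathcal D$ is $\varphi$-diffuse and $L\ge T_0+2$, then every $Q$ with $\mathrm{KL}(Q\|P)\le c_*N$ has $\mathcal L_{\mathcal D}(F_Q)\ge\frac12-\varepsilon$.*

*Proof.* Draw $m=\lfloor c_1N\rfloor$ examples independently of $\theta$. With probability at least $1-1/N$, all their angles are at least $\varphi$. Fix such a sample. By Lemma 2, and Lemma 4 with $r=\varphi N/4$ and $k=m$, the codes in layer $T_0+1$ are $m$-regular, except with prior probability $e^{-c\varphi N}$.

Condition on regular codes and on all layers after layer $T_0+2$. Then $f_\theta(x_i)=G(W_{T_0+2}v_i)$, where $v_i$ is the normalized code and $G$ is odd almost everywhere. Inequality (2) with $p_i=3/2$ gives
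$$\mathbb E\exp\Big(\lambda\sum_iy_if_\theta(x_i)\Big)\le e^{3\lambda^2m/4}.$$
So the event $\sum_iy_if_\theta(x_i)\ge\varepsilon m$ has prior probability at most $e^{-\varepsilon^2m/3}+e^{-c\varphi N}$. By (1), its $Q$-probability is at most $\varepsilon/2$ if $c_*$ is small. Averaging over the sample gives $\mathbb E[yF_Q(x)]\le\varepsilon+\varepsilon/2+1/N\le2\varepsilon$. ∎

A multiple of $N$ is also enough. An *$(\ell,\gamma)$-teacher* is a BAM network $f^*$ with $\ell$ layers of arbitrary widths at most $N$ and margin $\gamma$. By this we mean that, for almost every input, each neuron with weights $w\neq0$ and incoming vector $z$ has $|w\cdot z|\ge\gamma\|w\|\|z\|$.

**Theorem 6.** *Let $f^*$ be an $(\ell,\gamma)$-teacher, $\varepsilon\in(0,1)$ and $L\ge\ell+\log_2\log_2N+2$. There is a posterior with $Q(f_\theta(x)\ne f^*(x))\le\varepsilon$ for almost every $x$, and*
$$\mathrm{KL}(Q\|P)\le C\,\frac{\ell N}{\gamma^2}\ln\frac{2\ell}{\gamma\varepsilon}.$$

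The construction, given in Appendix A.1, maps the two classes to two opposite codes and draws all later hidden layers from the prior.

For diffuse inputs labelled by a teacher with fixed $\ell$ and $\gamma$, Theorems 1, 5 and 6 show that certifying any fixed loss in $(0,\frac12)$ takes $\Theta(N)$ examples, uniformly in $L\ge T_0+2$. Isotropic Gaussian posteriors cannot achieve this (proof in Appendix A.2).

**Proposition 7.** *Let $\varepsilon\in(0,\frac12)$. If $Q=\mathcal N(\theta,I)$ has $\mathcal L_{\mathcal D}(F_Q)<\frac12-\varepsilon$, then*
$$\mathrm{KL}(Q\|P)\ge\frac{\varepsilon^2N}{8}\Big\lfloor\frac{L-2}{\lceil\log_2(N/\varepsilon^2)\rceil}\Big\rfloor.$$

## 4 Generalization to more points than the width

The proof of Theorem 5 stops at probabilities $e^{-cN}$, because $m$ codes always have $\|\Gamma\|\ge m/N$. To go further, we reveal the weights up to a small perturbation. For each neuron, only the few points near its boundary feel this perturbation, and these points are nearly orthogonal. The points then behave as if each received independent noise. We show that this noise, accumulated over many layers, erases the input.

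Fix $N\le m\le\exp(N^{1/4})$ and $\eta\in[1/N,1/2]$. For a large absolute constant $C_0$, define
$$k=\Big\lfloor\frac{c_1N}{2\ln m}\Big\rfloor,\qquad a=\Big\lceil\frac{C_0\,m\ln m}{N}\Big\rceil,\qquad \sigma=\frac1{40a^{3/2}},\qquad\rho=\sqrt{1-\sigma^2},\qquad T=a^{11}.$$
Then $m\le ak$, $\;N\le m\le e^{a/C_0}$ and $T_0\le T/2$.

**Proposition 8.** *Let $1\le r\le N/4$. Take at most $m$ codes $s_{0,i}$ at pairwise distance at least $r$. Let $s_{t,i}=\operatorname{sgn}(W_ts_{t-1,i})$ for independent $N\times N$ prior layers $W_1,\dots,W_T$, and let $W_1',\dots,W_T'$ be independent copies of these layers. There is an event $\mathcal G$, determined by the codes and these $2T$ matrices, such that:*

*(a) $\Pr(\mathcal G^c)\le\exp(-c\sqrt{rN}/\ln m)$;*

*(b) for all labels $y_i\in\{-1,1\}$ and every odd $g:\{-1,1\}^N\to[-1,1]$,*
$$\Pr\Big(\mathcal G\cap\Big\{\big|\textstyle\sum_iy_ig(s_{T,i})\big|\ge7\eta m\Big\}\Big)\le5e^{-\eta^2m}.$$

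It matters that $\mathcal G$ does not depend on $g$. A posterior can then violate $\mathcal G$ only by spending divergence inside these $T$ layers.

### 4.1 From shared weights to independent noise

**The event $\mathcal G$.** Set $\bar W_t=\rho W_t+\sigma W_t'$ and $\Xi_t=\sigma W_t-\rho W_t'$. These are independent standard Gaussian matrices, and $W_t=\rho\bar W_t+\sigma\Xi_t$.

At layer $t$, write $v_i=s_{t-1,i}/\sqrt N$. Point $i$ is *near* a row $\bar w$ of $\bar W_t$ if $|\bar w\cdot v_i|\le1/(10a)$, and *far* otherwise. Layer $t$ is *good* if its incoming codes are $k$-regular and each row of $\bar W_t$ has fewer than $k$ near points. Let $\mathcal G$ be the event that layers $T_0+1,\dots,T$ are all good.

*Proof of Proposition 8(a).* A row $\bar w$ is independent of the incoming codes. If these are $k$-regular, any $k$ of the variables $\bar w\cdot v_i$ have joint density at most $\pi^{-k/2}$. So the row has $k$ or more near points with probability at most
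$$\tbinom mk(5a\sqrt\pi)^{-k}\le\big(e/(5\sqrt\pi)\big)^k\le e^{-k}.$$
Together with Lemma 4 and $m^k\le e^{c_1N/2}$, this gives
$$\Pr(\mathcal G^c)\le T\big(m^2e^{-\sqrt{rN}/500}+e^{-c_1N/2}+Ne^{-k}\big).$$
The claim follows because $\ln(Tm^2)=O(N^{1/4})$ and $k\ge c_1N/(4\ln m)$. ∎

**The noisy network.** For a function $u$ on codes, define
$$(A_tu)(s)=\mathbb E_Z\,u\big(\operatorname{sgn}(\rho\bar W_ts/\sqrt N+\sigma Z)\big)=O_\rho(u\circ\operatorname{sgn})\big(\bar W_ts/\sqrt N\big).$$
This is a Gaussian aggregation of one layer, of the kind used by Letarte et al. (2019). Here it arises inside the prior. The operator $A_t$ preserves oddness and does not increase $\|\cdot\|_\infty$. Put $u_T=g$ and $u_{t-1}=A_tu_t$, and let
$$Y_t=\prod_i\big(1+\eta y_iu_t(s_{t,i})\big)^{1/3}.$$

**Lemma 9.** *Conditionally on $W_1,\dots,W_{T_0}$ and on all $\bar W_t$, we have $\mathbb E[\mathbf 1_{\mathcal G}Y_T]\le2Y_{T_0}$.*

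*Proof.* Whether layer $t$ is good is determined before $\Xi_t$ is drawn. Fix a good layer and one of its neurons, with rows $\bar w$ and $\xi$. Its output on point $i$ is $\zeta_i=\operatorname{sgn}(\rho\bar w\cdot v_i+\sigma\xi\cdot v_i)$. We claim that for all $F_i:\{-1,1\}\to[\frac12,\frac32]$,
$$\mathbb E_\xi\prod_iF_i(\zeta_i)^{1/3}\le\exp(me^{-2a})\prod_i\big(\mathbb EF_i(\zeta_i)\big)^{1/3}.\tag{6}$$

By regularity, $\sum_{\rm near}v_iv_i^\top\preceq\frac32I$. The far points split into at most $a$ groups of size at most $k$, so $\sum_{\rm far}v_iv_i^\top\preceq\frac{3a}2I$. Thus (2) applies with $p_i=3$ for near points and $p_i=3a$ for far points. It bounds the left side of (6) by
$$\prod_{\rm near}\big(\mathbb EF_i(\zeta_i)\big)^{1/3}\prod_{\rm far}\big(\mathbb EF_i(\zeta_i)^a\big)^{1/(3a)}.$$
For a far point, $\zeta_i$ differs from $\operatorname{sgn}(\bar w\cdot v_i)$ with probability at most $\exp(-\rho^2/(200a^2\sigma^2))\le e^{-4a}$. The two values of $F_i$ have ratio at most $3$. Therefore
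$$\frac{(\mathbb EF_i(\zeta_i)^a)^{1/a}}{\mathbb EF_i(\zeta_i)}\le\frac{1+3^ae^{-4a}}{1-e^{-4a}}\le\exp(e^{-2a}),$$
which proves (6).

Now reveal the rows $\xi_1,\dots,\xi_N$ of $\Xi_t$ in turn. Given the past, let
$$V_{i,j}=\mathbb E\big[1+\eta y_iu_t(s_{t,i})\mid\xi_1,\dots,\xi_j\big].$$
Once $\xi_1,\dots,\xi_{j-1}$ are fixed, $V_{i,j}$ is a function of the output of neuron $j$ on point $i$. It takes values in $[\frac12,\frac32]$ and has mean $V_{i,j-1}$. Moreover $V_{i,0}=1+\eta y_iu_{t-1}(s_{t-1,i})$, because $\Xi_tv_i$ is standard Gaussian.

Applying (6) $N$ times gives $\mathbb E_{\Xi_t}Y_t\le\exp(Nme^{-2a})Y_{t-1}$ whenever layer $t$ is good. Iterating over $t$ proves the lemma, since $TNme^{-2a}\le\ln2$. ∎

### 4.2 The noisy network forgets its input

We use hypercontractivity to prove fast mixing, as Diaconis and Saloff-Coste (1996) do for a fixed Markov chain. Our operators $A_t$ preserve the uniform law only on average over $\bar W_t$. A second use of (2) controls the resulting fluctuations.

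**Lemma 10.** $\Pr(\|u_{T_0}\|_\infty>3\eta)\le e^{-\eta^2m}$.

*Proof.* Let $\pi_j$ be the probability that $j$ independent uniform codes have $\|\Gamma\|>1/\rho$. Then $\pi_1=0$. Since $1/\rho\ge1+\sigma^2/2$, inequality (5) provides an absolute $c_2>0$ such that
$$\pi_j\le e^{-3\tau}\quad\text{for }2\le j\le\tau,\qquad\text{where }\tau=c_2\sigma^4N.$$

**One layer.** Fix an odd $u$ with $|u|\le1$ and an exponent $q\ge\eta$. Set
$$q'=q/\rho,\qquad X=\Lambda_{q'}(A_tu)-\Lambda_q(u),\qquad v=O_\rho(u\circ\operatorname{sgn}).$$
For an integer $j\ge1$ and independent uniform codes $z_1,\dots,z_j$,
$$\mathbb E_{\bar W_t}e^{jq'\Lambda_{q'}(A_tu)}=\mathbb E_{z_1,\dots,z_j}\mathbb E_{\bar W_t}\prod_{i\le j}\exp\big(q'v(\bar W_tz_i/\sqrt N)\big).$$
If these codes have $\|\Gamma\|\le1/\rho$, then (2) and (3) bound the inner expectation by
$$\exp\big(jq'\Lambda_{q/\rho^2}(v)\big)\le\exp\big(jq'\Lambda_q(u)\big).$$
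Otherwise it is at most $e^{jq'}$. As $\Lambda_q(u)\ge0$, we get $\mathbb Ee^{jq'X}\le1+\pi_je^{jq'}$.

Take $\beta=\eta\tau/a$ and $j=\lceil\beta/q'\rceil$. If $j=1$, the error term vanishes. If $j\ge2$, then $\beta>q'\ge\eta$, which gives $\tau>a$, $\;j\le2\beta/\eta\le\tau$ and $jq'\le2\beta\le\tau$. In both cases $\mathbb Ee^{jq'X}\le1+e^{-2a}$. Since $jq'\ge\max(\beta,\eta)$, Jensen's inequality yields
$$\mathbb Ee^{\beta X}\le\exp(\beta e^{-2a}/\eta).\tag{7}$$

**One block.** Apply $T_1=\lceil6\sigma^{-2}\ln N\rceil$ independent operators to a fixed odd $u$ with $|u|\le1$. Start at $q=\eta$ and divide $q$ by $\rho$ at each step. The final exponent is at least $\eta N^3\ge N/\eta$.

Bound (7) holds conditionally at each step, and $T_1e^{-2a}\le\eta^2/2$. By Markov's inequality, the increments $X$ sum to at most $\eta$, except with probability
$$e^{-\beta\eta/2}\le\exp(-c\eta^2N/a^7).$$
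When they do, (4) bounds the supremum norm of the resulting function by $\eta/2+\eta+\eta\le3\eta$.

**Many blocks.** Going backwards from layer $T$, form $J=\lceil a^7m/(cN)\rceil$ consecutive blocks, with $c$ as in the last display. They use $O(a^{10}m\ln m/N)$ layers, which is at most $T/2$ when $C_0$ is large. The function entering each block is odd and independent of the matrices in that block. One successful block suffices, because the remaining operators cannot increase the supremum norm. All $J$ blocks fail with probability at most $e^{-\eta^2m}$. ∎

*Proof of Proposition 8(b).* If $\|u_{T_0}\|_\infty\le3\eta$, then $Y_{T_0}\le e^{\eta^2m}$. If $\sum_iy_ig(s_{T,i})\ge7\eta m$, then $Y_T\ge e^{2\eta^2m}$, since $\ln(1+z)\ge z-z^2$ for $|z|\le\frac12$. By Lemma 9 and Markov's inequality, these two events occur together with $\mathcal G$ with probability at most $2e^{-\eta^2m}$. The same holds for the labels $-y_i$. Adding the probability in Lemma 10 finishes the proof. ∎

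## 5 Certified networks collapse

Fix an integer $r\ge1$ and a number $M$. For given weights $\theta$, the inputs that are *isolated* in layer $t$ form the set
$$\mathrm{Iso}_t=\Big\{x:\ \Pr_{x'\sim\mathcal D}\big[\Delta(h_t(x),h_t(x'))\le r-1\big]<1/M\Big\}.$$

All other inputs have codes within distance $2(r-1)$ of a set of at most $M$ codewords, which depends on $\theta$ and $t$. To see this, choose a maximal family of their codes whose balls of radius $r-1$ are disjoint. Each ball has mass at least $1/M$. For $r=1$, the inputs that are not isolated take at most $M$ distinct codes, up to sign.

**Theorem 11.** *There is an absolute constant $C$ such that the following holds. Let $\varepsilon\in(0,1)$ and*
$$N\ge C\varepsilon^{-4},\qquad N\le K\le\exp(N^{1/5}),\qquad 1\le r\le N/4,\qquad M\ge CK\varepsilon^{-4}.$$
*Set*
$$B=\Big(\frac{CK\ln K}{\varepsilon^3N}\Big)^{12}\sqrt{\frac Nr}.$$
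*For every depth $L$, every distribution $\mathcal D$ and every posterior with $\mathrm{KL}(Q\|P)\le K$, all but at most $B$ hidden layers $t$ satisfy*
$$\mathbb E_{\theta\sim Q}\Big|\,\mathbb E_{(x,y)\sim\mathcal D}\big[\,y\,f_\theta(x)\,\mathbf 1\{x\in\mathrm{Iso}_t\}\big]\Big|\le\varepsilon,\tag{8}$$
*and consequently*
$$\mathbb E_{\theta\sim Q}\,\mathcal D(\mathrm{Iso}_t)\le2\,\mathcal L_{\mathcal D}(F_Q)+\varepsilon.\tag{9}$$
*For $r=1$, inequality (9) holds in every hidden layer $t>B$.*

*Proof.* Set $\eta=\varepsilon/11$ and $m=\lceil2K/\eta^3\rceil$. Then $N\le m\le K^2\le\exp(N^{1/4})$, so Section 4 applies. Let $\kappa=c\sqrt{rN}/\ln m$ be the exponent in Proposition 8(a). For large $C$ we have $\kappa\ge2/\eta$ and $m/M\le\eta$.

Extend both $P$ and $Q$ by a sample $(x_i,y_i)_{i\le m}\sim\mathcal D^m$ and auxiliary Gaussian matrices $W_t'$, all independent of $\theta$. The divergence is unchanged. Let $K_t$ be the expected divergence of the conditional law of $W_t$, given the earlier layers, from its prior law. By the chain rule, $\sum_tK_t\le K$.

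Fix $t\le L-1-T$. Let $I_t$ consist of the indices $i$ such that $x_i\in\mathrm{Iso}_t$ and $\Delta(h_t(x_i),h_t(x_j))\ge r$ for all $j\ne i$. This set is determined by the sample and the first $t$ layers. Let $\mathcal G_t$ be the event of Proposition 8 for the codes $(h_t(x_i))_{i\in I_t}$ and the layers $t+1,\dots,t+T$. Define
$$E_t=\Big\{\big|\textstyle\sum_{i\in I_t}y_if_\theta(x_i)\big|\ge7\eta m\Big\}.$$

**Using the total divergence.** Under $P$, the layers after $t+T$ compute an odd function that is independent of everything before them. Proposition 8(b) gives $P(\mathcal G_t\cap E_t)\le5e^{-\eta^2m}$. By (1),
$$Q(\mathcal G_t\cap E_t)\le\frac{K+\ln2}{\eta^2m-\ln5}\le\eta.$$

**Using the local divergence.** Condition on the sample and the first $t$ layers. Apply (1) to the next $T$ layers and the auxiliary matrices, then average. By Proposition 8(a),
$$Q(\mathcal G_t^c)\le\frac{K_{t+1}+\dots+K_{t+T}+\ln2}{\kappa}.$$
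This is at most $\eta$ unless $K_{t+1}+\dots+K_{t+T}>\eta\kappa/2$. That happens for at most $2KT/(\eta\kappa)$ values of $t$. Discard these layers and the last $T$ hidden layers. Since $T=a^{11}$ and $a=O(K\ln K/(\varepsilon^3N))$, at most $B$ layers are discarded.

**Returning to the distribution.** In every remaining layer $Q(E_t)\le2\eta$, so
$$\mathbb E_Q\Big|\frac1m\sum_{i\in I_t}y_if_\theta(x_i)\Big|\le9\eta.$$
Given $\theta$ and $x_i\in\mathrm{Iso}_t$, the index $i$ is missing from $I_t$ with probability at most $m/M\le\eta$. Given $\theta$, the sample average of $yf_\theta(x)\mathbf 1\{x\in\mathrm{Iso}_t\}$ differs from its mean by at most $m^{-1/2}\le\eta$ in expectation. These three terms add up to $11\eta=\varepsilon$, which proves (8).

Inequality (9) follows from $1-yf_\theta(x)\ge(1-yf_\theta(x))\mathbf 1\{x\in\mathrm{Iso}_t\}$.

Finally, let $r=1$. Codes that agree up to sign continue to do so in later layers, so $\mathrm{Iso}_t$ decreases with $t$. If $t>B$, some layer $t'\le t$ satisfies (9), and hence so does $t$. ∎

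**Certificates.** Suppose $n\le\exp(N^{1/5})$. On the event of Theorem 1, any posterior with $\mathrm{Bnd}_S(Q)\le b<\frac12$ has loss at most $b$ and falls under Theorem 11 with $K=\max(n,N)$. In every hidden layer beyond $B$ (taken with $r=1$), an expected fraction at least $1-2b-\varepsilon$ of the data is then mapped onto $O(K/\varepsilon^4)$ codes. This holds whichever algorithm produced $Q$.

**Priors centered at initialization.** Letarte et al. (2019) also use priors $P_\mu=\mathcal N(\mu,I)$ with random $\mu$. Suppose that $\mu$ has independent centered Gaussian entries with one variance per layer. Then $\mathbb E_\mu P_\mu$ equals $P$ after rescaling each layer, which changes no code. By convexity of the divergence, Theorem 11 holds on average over $\mu$ whenever $\mathbb E_\mu\mathrm{KL}(Q_\mu\|P_\mu)\le K$.

**The Bayesian posterior.** Let $Q_S$ be the prior conditioned on fitting $S$.

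**Corollary 12.** *Fix $\ell,\gamma,\varepsilon,\delta$ and $A\ge2$. Let $N$ be large, $N\ln^2N\le n\le N^A$ and $L\ge\ell+\log_2\log_2N+2$. Suppose the labels come from an $(\ell,\gamma)$-teacher. With probability at least $1-\delta$ over $S$:*

*(a) $\mathcal L_{\mathcal D}(F_{Q_S})=O(N\ln N/n)$;*

*(b) for each integer $1\le r\le N/4$, in all but $O(\sqrt{N/r}\,\ln^{24}N)$ hidden layers, an expected fraction at least $1-\varepsilon$ of the data lies within distance $2(r-1)$ of $O(N\ln N)$ codewords.*

*The implied constants do not depend on $L$ or $d$.*

*Proof.* The posterior of Theorem 6 with accuracy $1/(2n)$ fits $S$ with probability at least $\frac12$. By (1),
$$\mathrm{KL}(Q_S\|P)=-\ln P(f_\theta\text{ fits }S)=O(N\ln N).$$
Theorem 1 gives (a). Inequality (9), with $\varepsilon/2$ in place of $\varepsilon$, gives (b). ∎

## 6 Matching examples

**The number of codewords.** Let $\mathcal D$ be uniform on the basis vectors $e_1,\dots,e_d$, with arbitrary fixed labels. Let $Q$ be the prior conditioned on zero loss.

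Negating column $i$ of $W_1$ negates $f_\theta(e_i)$. It leaves the other outputs and all distances $\Delta$ unchanged. Hence $\mathrm{KL}(Q\|P)=d\ln2$, and the distances have the same law under $Q$ as under $P$. By Lemma 2, the $d$ codes stay at pairwise distance at least $N/4$ in every layer, except with probability $Ld^2e^{-N/1000}$. So $M$ cannot be of smaller order than $K$ in Theorem 11.

**The number of exceptional layers.** Take $d=N$ and a uniform label $y$. Let $x=y(e_1+v)$, where $v$ is an independent uniform unit vector orthogonal to $e_1$. This distribution is $0.9$-diffuse and has a $(1,1/\sqrt2)$-teacher.

**Proposition 13.** *For this distribution, let $1\le r\le N/\ln^2N$, $\;2\le L\le\sqrt{N/r}+2$ and $M=N^2$. There is a posterior with $\mathrm{KL}(Q\|P)\le CN\ln N$ and loss at most $N^{-4}$ such that, in every hidden layer,*
$$\mathbb E_Q\,\mathcal D(\mathrm{Iso}_t)\ge1-3N^{-2}.$$

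The proof is in Appendix A.3. At divergence of order $N\ln N$, the count $\sqrt{N/r}$ is therefore correct up to logarithmic factors. In particular, exact collapse becomes mandatory at depth $N^{1/2+o(1)}$.

## 7 Conclusion and perspectives

Under the Gaussian prior, very deep BAM networks can be certified at a cost that does not grow with depth, but only by collapsing their representations. The argument applies to every posterior, including the Bayesian one.

The results are asymptotic, and the constants are too large for numerical use. They concern networks of equal width and the plain aggregation $F_Q$. They do not cover the tree-mapped predictor of Letarte et al. (2019).

We do not expect the exponent $12$ to be optimal. The construction behind Proposition 13 suggests that the true number of exceptional layers is $K/\sqrt{rN}$, up to logarithms. Two further questions are whether an efficient algorithm can find the collapsing posteriors, and whether an approximate version of Theorem 11 holds for smooth activations in their chaotic phase.

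## References

- F. Biggs and B. Guedj. Differentiable PAC-Bayes objectives with partially aggregated neural networks. *Entropy*, 2021.
- Y. Blumenfeld, D. Gilboa and D. Soudry. A mean field theory of quantized deep networks: the quantization-depth trade-off. *NeurIPS*, 2019.
- G. Buzaglo, I. Harel, M. S. Nacson, A. Brutzkus, N. Srebro and D. Soudry. How uniform random weights induce non-uniform bias. *ICML*, 2024.
- E. Candès and T. Tao. Decoding by linear programming. *IEEE Trans. Inf. Theory*, 2005.
- W.-K. Chen, N. Dafnis and G. Paouris. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.*, 2015.
- A. Das, S. Gollapudi, R. Kumar and R. Panigrahy. On the learnability of random deep networks. *SODA*, 2020.
- P. Diaconis and L. Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. *Ann. Appl. Probab.*, 1996.
- L. Fortier-Dubois et al. PAC-Bayesian learning of aggregated binary activated neural networks with probabilities over representations. arXiv:2110.15137, 2021.
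- Z. Goldfeld et al. Estimating information flow in deep neural networks. *ICML*, 2019.
- J.-H. Jacobsen, A. Smeulders and E. Oyallon. i-RevNet: deep invertible networks. *ICLR*, 2018.
- A. Jacot, P. Súkeník, Z. Wang and M. Mondelli. Wide neural networks trained with weight decay provably exhibit neural collapse. *ICLR*, 2025.
- K. Kawaguchi, Z. Deng, X. Ji and J. Huang. How does information bottleneck help deep learning? *ICML*, 2023.
- G. Letarte, P. Germain, B. Guedj and F. Laviolette. Dichotomize and generalize: PAC-Bayesian binary activated deep neural networks. *NeurIPS*, 2019.
- A. Maurer. A note on the PAC Bayesian theorem. arXiv:cs/0411099, 2004.
- A. Mozeika, B. Li and D. Saad. Space of functions computed by deep-layered machines. *Phys. Rev. Lett.*, 2020.
- E. Nelson. The free Markoff field. *J. Funct. Anal.*, 1973.
- K. Papagiannouli, D. Trevisan and G. P. Zitto. Beyond NNGP: large deviations and feature learning in Bayesian neural networks. arXiv:2602.22925, 2026.
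- V. Papyan, X. Y. Han and D. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. *PNAS*, 2020.
- B. Poole et al. Exponential expressivity in deep neural networks through transient chaos. *NeurIPS*, 2016.
- N. Rubin, O. Davidovich and Z. Ringel. Mitigating the curse of detail. arXiv:2512.04165, 2025.
- A. Saxe et al. On the information bottleneck theory of deep learning. *ICLR*, 2018.
- M. Seeger. PAC-Bayesian generalisation error bounds for Gaussian process classification. *JMLR*, 2002.
- R. Shwartz-Ziv, A. Painsky and N. Tishby. Representation compression and generalization in deep neural networks. Preprint, 2018.
- R. Shwartz-Ziv and N. Tishby. Opening the black box of deep neural networks via information. arXiv:1703.00810, 2017.
- D. Vaintrob and K. Hänni. Width-robust learnability in mean-field Bayesian neural networks. arXiv:2607.05735, 2026.
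- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. *Automata Studies*, 1956.

## A Supplementary material

### A.1 Proof of Theorem 6

Let $\alpha=c\gamma^2\varepsilon$ for a small absolute $c$. We define $Q$ layer by layer, in three stages, and follow a fixed input $x$ on which the teacher has margin $\gamma$.

**Copying the teacher.** This stage uses redundancy in the manner of von Neumann (1956). If teacher layer $t\le\ell$ has $n_t$ neurons, split our layer $t$ into $n_t$ groups of sizes $m_j\ge N/(2n_t)$. In the *ideal code*, every neuron of group $j$ equals teacher neuron $j$.

For a teacher row $w$ beyond the first layer, let $\tilde w$ put weight $w_j/m_j$ on each neuron of group $j$ in the preceding layer. In the first layer, let $\tilde w=w$. The normalized margin of $\tilde w$ on the ideal code is at least $\gamma/\sqrt2$. If at most $\alpha N$ incoming bits are wrong, it is still at least $\gamma/\sqrt2-2\sqrt\alpha\ge\gamma/2$.

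Draw every copy of this row independently from $\mathcal N(R\tilde w/\|\tilde w\|,I)$, where $R^2=8\gamma^{-2}\ln(\ell/\alpha^2)$. Each copy is then wrong with probability at most $e^{-R^2\gamma^2/8}=\alpha^2/\ell$. By Markov's inequality, more than $\alpha N$ neurons of the layer are wrong with probability at most $\alpha/\ell$.

Hence, with probability at least $1-\alpha$, the code $h_\ell(x)$ differs from $f^*(x)z_\ell$ in at most $\alpha N$ places, where $z_\ell=(1,\dots,1)$. This stage costs $\ell NR^2/2$.

**Collapsing.** Define $z_{t+1}=\operatorname{sgn}(W_{t+1}z_t)$ for $t\ge\ell$. Let $\alpha_i=\alpha^{2^i}$ and $J=\lceil\log_2\log_2N\rceil$. For $0\le i<J$ and $t=\ell+i$, draw each row $w$ of $W_{t+1}$ from the prior conditioned on
$$|w\cdot z_t|\ge\alpha_i^{1/4}\sqrt N.$$
Each row costs at most $2\alpha_i^{1/4}$, so the stage costs $O(N)$.

Suppose that $h_t(x)$ differs from $f^*(x)z_t$ in at most $\alpha_iN$ places. Their normalized inner product $\omega$ then satisfies $\omega\ge\frac12$ and $1-\omega^2\le4\alpha_i$. We can write
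$$f^*(x)\,w\cdot h_t(x)/\sqrt N=\omega\,w\cdot z_t/\sqrt N+\sqrt{1-\omega^2}\,Z,$$
with $Z$ standard Gaussian and independent of $w\cdot z_t$. The sign of the left side differs from that of $w\cdot z_t$ with probability at most $\exp(-1/(32\sqrt{\alpha_i}))\le\alpha_i^3$.

By Markov's inequality, the next layer has at most $\alpha_{i+1}N$ discrepancies, except with probability $\alpha_i$. Since $\alpha_JN<1$, we obtain $h_{\ell+J}(x)=f^*(x)z_{\ell+J}$. The total failure probability of both stages is at most $3\alpha\le\varepsilon$.

**The remaining layers.** Draw the other hidden layers from the prior. Draw $W_L$ from the prior conditioned on $W_Lz_{L-1}>0$, at cost $\ln2$. By oddness, $f_\theta(x)=f^*(x)$. Summing the costs with the chain rule proves the theorem. ∎

### A.2 Proof of Proposition 7

Let $\theta=(W_1,\dots,W_L)$ be the posterior mean, and let $u_t(s)$ be the expected output given $h_t=s$. Then $u_t$ is odd, and
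$$u_{t-1}(s)=\mathbb Eu_t\big(\operatorname{sgn}(W_ts/\sqrt N+Z)\big).$$
The Donsker-Varadhan inequality gives
$$u_{t-1}(s)\le\Lambda_q(u_t)+\frac{\|W_ts\|^2}{2qN}.$$

For a uniform code $s$ and a matrix $U$ with $\|U\|_F^2\le\frac14$,
$$\mathbb E_se^{\|Us\|^2}=\mathbb E_Z\mathbb E_se^{\sqrt2Z\cdot Us}\le\mathbb E_Ze^{\|U^\top Z\|^2}\le e^{2\|U\|_F^2}.$$
So if $\|W_t\|_F^2\le\varepsilon^2N/4$, then $\Lambda_{2q}(u_{t-1})\le\Lambda_q(u_t)+\varepsilon^2/(4q)$.

Suppose that $\lceil\log_2(N/\varepsilon^2)\rceil$ consecutive matrices among $W_2,\dots,W_{L-1}$ obey this norm bound. Iterate backwards through them from $q=\varepsilon$. By (4), the function obtained has supremum norm at most $\varepsilon/2+\varepsilon/2+\varepsilon$. Hence $|F_Q|\le2\varepsilon$, and the loss is at least $\frac12-\varepsilon$.

Under the hypothesis, every block of this length therefore contains a matrix with $\|W_t\|_F^2>\varepsilon^2N/4$. Summing over disjoint blocks and using $\mathrm{KL}(Q\|P)=\|\theta\|^2/2$ gives the result. ∎

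### A.3 Proof of Proposition 13

In each hidden layer, call $b=\lceil4r+C\ln N\rceil$ neurons *free* and the others *locked*. The locked neurons carry the label, and the free neurons keep the inputs apart.

**The posterior.** In layer 1, draw the free rows from the prior and the locked rows from $\mathcal N(\sqrt{24\ln N}\,e_1,I)$. Let $z_1=(1,\dots,1)\in\mathbb R^{N-b}$.

In layer $t+1$, split each row as $(w',w'')$, acting on the locked and free coordinates respectively. Draw it from the prior under the following condition:

- For a locked row, require $|w'\cdot z_t|\ge\sqrt{12b\ln N}$. The signs of these products form $z_{t+1}$.
- For a free row, require $|w'\cdot z_t|\le N^{-6}$.
- For the output row, require $w'\cdot z_t\ge\sqrt{12b\ln N}$.

**Its divergence.** Layer 1 costs $O(N\ln N)$. In later layers, a locked row costs $O(\sqrt{b\ln N/N})$, a free row costs $O(\ln N)$, and the output row costs $O(1)$. Here we use $b\ln N=o(N)$. Each later layer thus costs $O(\sqrt{bN\ln N})=O(\sqrt{rN}\ln N)$. The total is $O(N\ln N)$.

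**Its codes.** The vectors $w''$ remain independent standard Gaussians. Those of the free rows, together with the free rows of layer 1, form an auxiliary prior network of width $b$.

Fix an example $(x,y)$. We claim that, except with probability $N^{-4}$, its locked block equals $yz_t$ in every layer, its free block equals its auxiliary code, and its output is $y$. Suppose this holds up to layer $t$. Then the free coordinates contribute a $\mathcal N(0,b)$ variable to each neuron of layer $t+1$. A locked or output neuron fails only if this variable has absolute value at least $\sqrt{12b\ln N}$. A free neuron fails only if it has absolute value at most $N^{-6}$. Each neuron, including those of layer 1, therefore fails with probability at most $2N^{-6}$. A union bound over $O(N^{3/2})$ neurons proves the claim, and with it the bound on the loss.

Two independent inputs have cosine at most $0.6$ in absolute value, except with probability $e^{-cN}$. By Lemma 2 at width $b$, their auxiliary codes stay at distance at least $b/4\ge r$ in all layers, except with total probability $e^{-cN}+2Le^{-cb}\le N^{-4}$. The distance between full codes is at least the distance between free blocks. Therefore
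$$\mathbb E_Q\Pr_{x,x'}\big[\Delta(h_t(x),h_t(x'))\le r-1\big]\le3N^{-4}.$$
Markov's inequality at level $1/M=N^{-2}$ completes the proof. ∎
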